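\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\re}{Re}

\title{On Unbiased Low-Rank Approximation of Quantum Markov Chains with Depth-Independent Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A density matrix passes through $T$ quantum channels, and after every step it is replaced by an unbiased random approximation of rank at most $r$. We show that the errors need not accumulate. For arbitrary channels that are known in advance, there exists a way to sample that estimates every observable $A$ at the final time with variance $O((1+S)\|A\|^2/r^2)$, where $S$ is the entropy of the final state. This bound does not depend on $T$, and $r$ independent quantum trajectories guarantee only $\|A\|^2/r$. When each channel is a uniform mixture of $J\geq2$ unitaries, as with dephasing or depolarizing noise, we give an explicit online algorithm that uses $r$ matrix--vector products per step ($r$ a multiple of $J$) and has variance at most $4J\|A\|^2/r^2$ at every time. A matching lower bound shows that, for such channels, the worst-case number of products needed for root mean square error $\varepsilon\leq 2^{-8}J^{-1/2}$ is $\Theta(T\sqrt{J}/\varepsilon)$.
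\end{abstract}

\section{Introduction}
Let $P_0\in\mathbb{C}^{n\times n}$ be a \emph{state}, meaning a positive semidefinite matrix of trace one, and let it evolve by $P_t=\Phi_t(P_{t-1})$ for $t=1,\ldots,T$. Each $\Phi_t$ is a \emph{channel}, meaning a completely positive trace-preserving linear map. We want to follow this recursion while holding only matrices of low rank. A \emph{rank-$r$ unraveling} is a random sequence of states $Q_0,\ldots,Q_T$ such that
\begin{equation}\label{eq:def}
\mathsf{rank}(Q_t)\leq r\;,\qquad \E[Q_0]=P_0\;,\qquad \E[Q_t\mid Q_0,\ldots,Q_{t-1}]=\Phi_t(Q_{t-1})\;.
\end{equation}
Then $\tr(AQ_t)$ is an unbiased estimate of $\tr(AP_t)$ for every Hermitian matrix $A$, or \emph{observable}. We ask how small its variance can be made for all $A$ at once.

Barnes, Cameron, and Howard \cite{bch}, following Benzing et al.\ \cite{benzing}, study a single unbiased rank reduction and minimize its expected squared Frobenius error. The main reason to insist on unbiasedness, however, is that the reduction will be repeated inside a linear recursion. This is how it is used for recurrent networks in \cite{benzing}, and how its vector analogue is used for particle filters in \cite{fc}. For channels, the standard choice is to average $r$ independent rank-one unravelings, called quantum trajectories \cite{dcm}. The variance is then at most $\sigma^2_{P_t}(A)/r$, where
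$$\sigma_P^2(A)=\tr(PA^2)-(\tr PA)^2\leq\|A\|^2$$
and $\|\cdot\|$ is the operator norm. For a single step, the Hutch++ trace estimator \cite{hutch} shows that variance of order $1/r^2$ is possible. But a variance of that size incurred at every step adds up to $T/r^2$, which is worse than independent trajectories once $T>r$. Our first result is that the factor $T$ can be avoided for every sequence of channels. Write $S(P)=-\tr(P\ln P)\leq\ln n$ for the entropy of $P$.

\begin{theorem}\label{thm:general}
For any state $P_0$, any channels $\Phi_1,\ldots,\Phi_T$, and any $r\geq1$, there is a rank-$r$ unraveling such that, for every observable $A$,
$$\Var\tr(AQ_T)\leq 1200\,\frac{1+S(P_T)}{r^2}\,\|A\|^2\;.$$
More generally, given times $0\leq t_1<\cdots<t_m\leq T$, let $L=1+\lfloor\log_2m\rfloor$ and $S=\max_iS(P_{t_i})$. There is a rank-$r$ unraveling with $\Var\tr(AQ_{t_i})\leq1200L^2(1+S)\|A\|^2/r^2$ for every $i$ and every $A$.
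\end{theorem}

Neither the strength of the noise nor the number of Kraus operators enters, and nothing is assumed about mixing. Theorem \ref{thm:general} is an existence statement: its unraveling does not depend on $A$, but it does depend on the whole sequence of channels, and we do not claim that it is cheap to compute. For random unitary noise there is a simple algorithm with a better bound.

\begin{theorem}\label{thm:unitary}
Suppose that
\begin{equation}\label{eq:mixed}
\Phi_t(X)=\frac1J\sum_{j=1}^JU_{t,j}XU_{t,j}^*
\end{equation}
for all $t$, with $J\geq2$ and each $U_{t,j}$ unitary, and let $r$ be a multiple of $J$. Algorithm \ref{alg} produces a rank-$r$ unraveling, using at step $t$ only $r$ products of the matrices $U_{t,j}$ with vectors. For every $t$ and every observable $A$,
$$\Var\tr(AQ_t)\leq\frac{4J}{r^2}\,\sigma^2_{P_t}(A)\;.$$
\end{theorem}

With $J=2$, then, $r$ vectors carry the guarantee of $r^2/8$ independent trajectories, at any depth and in any dimension. This case covers circuits with independent Pauli errors. Indeed, applying a Pauli operator $\Sigma$ with probability $p$ is the uniform mixture of the two unitaries $\sqrt{1-p}\,I\pm i\sqrt p\,\Sigma$ (see \cite{ghd}), depolarizing a qubit is a composition of three such channels, and noiseless gates can be absorbed into the $U_{t,j}$. Our last result is that no algorithm, unbiased or not, does better by more than a constant factor.

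\begin{theorem}\label{thm:query}
Let $T\geq1$, $J\geq2$, and $0<\varepsilon\leq2^{-8}J^{-1/2}$. Consider randomized algorithms that are given $P_0$ and $A$ with $\|A\|\leq1$, and that access the channels \eqref{eq:mixed} by multiplying vectors by $U_{t,j}$ or $U_{t,j}^*$, adaptively and in any order. To estimate $\tr(AP_T)$ with mean squared error at most $\varepsilon^2$ on all inputs of all dimensions, $3T\sqrt J/\varepsilon$ products suffice, and $2^{-13}T\sqrt J/\varepsilon$ are necessary in the worst case.
\end{theorem}

The algorithm grows out of an example in \cite{bch}. It is observed there that $P=\mathsf{diag}(4,1)$ has both a diagonal optimal rank-one approximation and a non-diagonal one, the latter coming from \cite{benzing}. The two equally likely values of the non-diagonal one split $P$ exactly:
$$\begin{bmatrix}4&0\\0&1\end{bmatrix}=\frac12\begin{bmatrix}4&2\\2&1\end{bmatrix}+\frac12\begin{bmatrix}4&-2\\-2&1\end{bmatrix}\;.$$
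To apply a uniform mixture of $U_1$ and $U_2$, let a fair coin send one half through $U_1$ and the other through $U_2$. The result is unbiased and the rank does not grow. Since nothing is discarded, an observable with $U_1^*AU_1=U_2^*AU_2$ suffers no error at all. In higher dimension we show that the error of a step is controlled by how well the observable distinguishes the two unitaries, and these quantities telescope.

Earlier variance reductions for trajectories use a low-rank control variate \cite{lrr} or optimize the law of a single trajectory \cite{ghd,chl}. They improve the constant in the $1/r$ variance. Deterministic methods truncate an ensemble of vectors through its Gram matrix \cite{ojsb} or enumerate paths with few jumps \cite{mm}, and they are biased by what they drop. Liu \cite{liu} studies an iteration in which the operator, rather than the iterate, is replaced by unbiased low-rank samples. Harrow, Lowe, and Witteveen \cite{hlw} find optimal randomized truncations of a single pure state. We do not know of an earlier bound that beats the Monte Carlo rate independently of the depth for either class of channels above.

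The proof of Theorem \ref{thm:general} combines two known principles. A resampling step can preserve many linear statistics exactly, as in balanced sampling \cite{dt} and the Barvinok--Pataki rank bound \cite{barvinok,pataki}. And states that agree on enough random observables agree approximately on most others, as in Aaronson's learning theorem \cite{aaronson} and the low $M^*$ estimate \cite{ptj}. We leave open whether the entropy factor can be removed, and whether arbitrary channels admit an efficient online procedure with a depth-independent bound of this order.

\section{The Sampling Procedure for Arbitrary Channels}
Write $\Phi_{s,t}=\Phi_t\circ\cdots\circ\Phi_{s+1}$, with $\Phi_{t,t}$ the identity. The adjoint $\Phi^*$ of a channel, defined by $\tr(A\Phi(X))=\tr(\Phi^*(A)X)$, satisfies $\|\Phi^*(A)\|\leq\|A\|$. For any unraveling, the sampling errors $Z_0=Q_0-P_0$ and $Z_t=Q_t-\Phi_t(Q_{t-1})$ are martingale differences, and
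\begin{equation}\label{eq:sum}
Q_t-P_t=\sum_{s=0}^t\Phi_{s,t}(Z_s)\;.
\end{equation}

Our plan is to keep $r^2$ well-chosen observables exactly correct. We do not bound the individual terms of \eqref{eq:sum}. Instead we use the fact that $Q_t$ is still a state, which leaves the accumulated error little room in the other directions. The first lemma supplies the resampling step.

\begin{lemma}\label{lem:balance}
Let $X$ be a state and let $F_1,\ldots,F_\ell$ be observables with $\ell\leq r^2$. There is a random state $Q$, taking finitely many values, such that $\E[Q]=X$, $\mathsf{rank}(Q)\leq r$, and $\tr(F_iQ)=\tr(F_iX)$ for all $i$.
\end{lemma}

\begin{proof}
The states that agree with $X$ on all $F_i$ form a compact convex set, so $X$ is a finite convex combination of its extreme points. Suppose a point $Y$ of this set has rank greater than $r$. The Hermitian matrices supported on the range of $Y$ form a real space of dimension at least $(r+1)^2>\ell+1$. It therefore contains some $H\neq0$ with $\tr H=0$ and $\tr(F_iH)=0$ for all $i$. Both $Y\pm\delta H$ lie in the set for small $\delta$, so $Y$ is not extreme.
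\end{proof}

The second lemma chooses the observables. For states $Q,P$ with the range of $Q$ contained in that of $P$, let $D(Q\|P)=\tr(Q\ln Q-Q\ln P)\geq0$. For every Hermitian $B$,
\begin{equation}\label{eq:dv}
\tr(QB)\leq D(Q\|P)+\ln\tr(Pe^B)\;.
\end{equation}
This is the classical Gibbs variational inequality for the distributions obtained by measuring $Q$ and $P$ in an eigenbasis of $B$, together with the fact that measurement does not increase $D$ \cite{lindblad}.

\begin{lemma}\label{lem:width}
Let $P$ be a state, let $B_1,\ldots,B_M$ be observables, put $w=\sum_\alpha\|B_\alpha\|^2$, and let $\ell\geq1$. There are observables $F_1,\ldots,F_\ell$ with the following property. If $Q,Q'$ are states with ranges in the range of $P$, and $\tr(F_iQ)=\tr(F_iQ')$ for all $i$, then
$$\sum_\alpha\big(\tr B_\alpha(Q-Q')\big)^2\leq\frac{275\,w}{\ell}\big(2+D(Q\|P)+D(Q'\|P)\big)\;.$$
\end{lemma}

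\begin{proof}
The case $w=0$ is trivial, so scale to $w=1$. Let $K\subset\mathbb{R}^M$ be the bounded set of vectors $x$ with coordinates
$$x_\alpha=\frac{\tr B_\alpha(Q-Q')}{\sqrt{2+D(Q\|P)+D(Q'\|P)}}\;,$$
where $Q,Q'$ run over all states with ranges in the range of $P$.

We first bound the Gaussian width of $K$. Let $h\in\mathbb{R}^M$ be standard Gaussian and $G=\sum_\alpha h_\alpha B_\alpha$. By Wick's formula, $\E[G^{2p}]$ is a sum over $(2p-1)!!$ pairings, and each pairing contributes a matrix of norm at most $w^p=1$. Hence
$$\E\tr(Pe^{G^2/4})\leq\sum_{p\geq0}\frac{(2p-1)!!}{4^p\,p!}=\sqrt2\;.$$
The variable $Y=\ln\tr(Pe^{G^2/4})$ is therefore non-negative with $\E[Y]\leq\frac12\ln2$. By Cauchy--Schwarz and \eqref{eq:dv},
$$(\tr GQ)^2\leq\tr(G^2Q)\leq4\big(D(Q\|P)+Y\big)\;,$$
and likewise for $Q'$. So $\langle h,x\rangle^2\leq8(1+Y)$ for all $x\in K$, and
\begin{equation}\label{eq:width}
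\E\sup_{x\in K}\langle h,x\rangle^2\leq8+4\ln2<10.8\;.
\end{equation}

The rest is the symmetrization proof of the low $M^*$ estimate, as presented in \cite{vershynin}. Let $g_1,\ldots,g_\ell$ be independent copies of $h$, let $\eta_1,\ldots,\eta_\ell$ be independent random signs, and put
$$\Xi=\sup_{x\in K}\Big|\sum_{i=1}^\ell\big(|\langle g_i,x\rangle|-\E|\langle g_i,x\rangle|\big)\Big|\;.$$
Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give, respectively, the two inequalities
$$\E[\Xi^2]\leq4\,\E\sup_{x\in K}\Big|\sum_i\eta_i|\langle g_i,x\rangle|\Big|^2\leq16\,\E\sup_{x\in K}\Big|\sum_i\eta_i\langle g_i,x\rangle\Big|^2\;.$$
Since $\sum_i\eta_ig_i$ has the law of $\sqrt\ell\,h$, by \eqref{eq:width} we can fix $g_1,\ldots,g_\ell$ with $\Xi^2\leq173\,\ell$. Set $F_i=\sum_\alpha(g_i)_\alpha B_\alpha$. If $Q$ and $Q'$ agree on every $F_i$, their vector $x$ is orthogonal to every $g_i$. Then $\ell\sqrt{2/\pi}\,\|x\|_2\leq\Xi$, and so $\|x\|_2^2\leq173\pi/(2\ell)\leq275/\ell$.
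\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The first statement is the case $m=1$ of the second. If $r^2<L$, the bound exceeds $\|A\|^2$, and any unraveling obtained from Lemma \ref{lem:balance} satisfies it. So let $\ell=\lfloor r^2/L\rfloor\geq r^2/(2L)$.

We first reduce to a known distribution of observables. The conditions on the means in \eqref{eq:def} are linear in the law of $(Q_0,\ldots,Q_T)$, so the finitely supported rank-$r$ unravelings form a convex set. The quadratic forms $v_i(A)=\E(\tr A(Q_{t_i}-P_{t_i}))^2$ are also linear in the law. Thus $v=(v_1,\ldots,v_m)$ ranges over a convex subset of a finite-dimensional space. The linear functionals $v\mapsto v_i(A)$ with $\|A\|\leq1$ form a compact set, whose convex hull is therefore compact. By the minimax theorem, it suffices to show that for any finite list of pairs $(i_\alpha,A_\alpha)$ with $\|A_\alpha\|\leq1$, and any probabilities $\mu_\alpha$, some finitely supported unraveling has
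\begin{equation}\label{eq:prior}
\sum_\alpha\mu_\alpha v_{i_\alpha}(A_\alpha)\leq1100L^2(1+S)/r^2\;.
\end{equation}
The gap between $1100$ and $1200$ allows for the infimum over $v$ not being attained.

For $b\in\{1,\ldots,m\}$, let $b^-$ be $b$ minus the largest power of two that divides it. Put $t_0=-1$ and $I_b=\{t:t_{b^-}<t\leq t_b\}$. Intervals with the same value of $b-b^-$ are disjoint, so each time lies in at most $L$ intervals. Let $\mathcal{C}(i)$ be the set of positive terms of the sequence $i,i^-,(i^-)^-,\ldots$. It has at most $L$ elements, and the intervals $I_b$ with $b\in\mathcal{C}(i)$ partition $\{0,\ldots,t_i\}$. When $m=1$ there is just one interval.

For each $b$, apply Lemma \ref{lem:width} to the state $P_{t_b}$ and the observables
$$B_{b,\alpha}=\sqrt{\mu_\alpha}\;\Phi^*_{t_b,t_{i_\alpha}}(A_\alpha)\;,\qquad\text{for those $\alpha$ with }b\in\mathcal{C}(i_\alpha)\;.$$
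Their weights $w_b=\sum_\alpha\|B_{b,\alpha}\|^2$ satisfy $\sum_bw_b\leq L$. Call the resulting observables $F_{b,1},\ldots,F_{b,\ell}$. The sampling procedure is now as follows. At time $t$, obtain $Q_t$ by applying Lemma \ref{lem:balance} to $\Phi_t(Q_{t-1})$, or to $P_0$ if $t=0$, preserving the observables
$$\Phi^*_{t,t_b}(F_{b,i})\;,\qquad\text{for all $b$ with $t\in I_b$ and all }i\leq\ell\;.$$
There are at most $L\ell\leq r^2$ of these.

Let $Q'_b=\Phi_{t_{b^-},t_b}(Q_{t_{b^-}})$ if $b^->0$, and $Q'_b=P_{t_b}$ otherwise. Then
$$Q_{t_b}-Q'_b=\sum_{t\in I_b}\Phi_{t,t_b}(Z_t)\;,$$
so by construction the states $Q_{t_b}$ and $Q'_b$ always agree on $F_{b,1},\ldots,F_{b,\ell}$. Both have mean $P_{t_b}$. Any random state $Q$ with mean $P$ has its range in that of $P$ almost surely, and satisfies
$$\E\,D(Q\|P)=S(P)-\E\,S(Q)\leq S(P)\;.$$
Using \eqref{eq:sum} and the orthogonality of martingale differences, and then Lemma \ref{lem:width}, we get
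$$\sum_\alpha\mu_\alpha v_{i_\alpha}(A_\alpha)=\sum_b\E\sum_\alpha\big(\tr B_{b,\alpha}(Q_{t_b}-Q'_b)\big)^2\leq\frac{550(1+S)}{\ell}\sum_bw_b\;.$$
This implies \eqref{eq:prior}.
\end{proof}

\section{The Sampling Procedure for Mixtures of Unitaries}
For the channels \eqref{eq:mixed} we need not look ahead. We cut the current state into $J$ pieces of rank $r/J$ that sum to it exactly, and apply one unitary to each piece.

Let $r=Jk$ and let $Q$ be a state of rank at most $r$. Write $Q=WW^*$, where $W$ has $r$ mutually orthogonal columns in order of non-increasing length, some of which may be zero. Divide them into consecutive blocks $W=[W_1,\ldots,W_J]$, and call the columns of the $l$th block $w_{l,a}$ for $a\in\mathbb{Z}_k$. Choose, uniformly and independently, shifts $s_l\in\mathbb{Z}_k$, phases $\zeta_{l,a}\in\{\pm1,\pm i\}$, and a permutation $\tau$ of $\{1,\ldots,J\}$. With $\xi=e^{2\pi i/J}$, let $V_j$ be the $n$ by $k$ matrix with columns
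\begin{equation}\label{eq:split}
v_{j,a}=\frac1{\sqrt J}\sum_{l=1}^J\xi^{\tau(j)l}\,\zeta_{l,a}\,w_{l,a+s_l}\;,\qquad a\in\mathbb{Z}_k\;.
\end{equation}
For $J=2$, this pairs each of the $k$ longer columns with a random shorter one and splits each pair as in the example of the introduction, up to a phase. Two of the longer columns are never paired with each other, and this is the source of the second factor of $1/r$.

\begin{lemma}\label{lem:split}
We always have $\sum_jV_jV_j^*=Q$ and $\tr(V_jV_j^*)=1/J$, and also $\E[V_jV_j^*]=Q/J$. For observables $B_1,\ldots,B_J$, put $\bar B=\frac1J\sum_jB_j$ and $\Gamma=\frac1J\sum_jB_j^2-\bar B^2$. Then
$$\Var\sum_j\tr(B_jV_jV_j^*)\leq\frac{2}{(J-1)k^2}\tr(Q\Gamma)\leq\frac{4J}{r^2}\tr(Q\Gamma)\;.$$
\end{lemma}

\begin{proof}
The matrix $[V_1,\ldots,V_J]$ is $W$ times a unitary, which gives the first identity. The second follows from the orthogonality of the $w_{l,a}$, and the third from averaging over the phases.

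Put $\Delta_j=B_j-\bar B$, so that $\sum_j\Delta_j=0$ and $\Gamma=\frac1J\sum_j\Delta_j^2$. Let $\hat\Delta_u=\frac1J\sum_j\xi^{\tau(j)u}\Delta_j$, and note that $\hat\Delta_0=0$ and $\hat\Delta_{-u}=\hat\Delta_u^*$. Because the pieces sum to $Q$, the deviation of $\sum_j\tr(B_jV_jV_j^*)$ from its mean $\tr(\bar BQ)$ is
$$e=\sum_j\tr(\Delta_jV_jV_j^*)=\sum_a\sum_{l\neq l'}\zeta_{l,a}\overline{\zeta_{l',a}}\;w_{l',a+s_{l'}}^*\hat\Delta_{l-l'}\,w_{l,a+s_l}\;.$$
The random variables $\zeta_{l,a}\overline{\zeta_{l',a}}$, indexed by $a$ and the ordered pairs $l\neq l'$, are orthonormal. Averaging over the phases and then over the shifts gives
\begin{equation}\label{eq:second}
\E[e^2]=\frac2k\sum_{l<l'}\E\|W_{l'}^*\hat\Delta_{l-l'}W_l\|_F^2\leq\frac2k\sum_{l<l'}\|W_{l'}\|^2\,\E\|\hat\Delta_{l-l'}W_l\|_F^2\;.
\end{equation}
For $j\neq j'$, the difference $\tau(j)-\tau(j')$ is uniform on the nonzero residues modulo $J$. So for $u\not\equiv0$,
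$$\E[\hat\Delta_u^*\hat\Delta_u]=\frac1{J^2}\Big(\sum_j\Delta_j^2-\frac1{J-1}\sum_{j\neq j'}\Delta_j\Delta_{j'}\Big)=\frac{\Gamma}{J-1}\;.$$
Since the columns are orthogonal and sorted, $\|W_{l'}\|^2\leq\|W_{l'-1}\|_F^2/k$ for $l'\geq2$, and therefore $\sum_{l'\geq2}\|W_{l'}\|^2\leq1/k$. Substituting these two facts into \eqref{eq:second} gives the first variance bound. The second follows from $J\leq2(J-1)$.
\end{proof}

The same splitting, with $J=2$ and only one half kept, reduces the rank of $P_0$ at the start. Algorithm \ref{alg} is the complete procedure.

\begin{algorithm}
\caption{Rank-$r$ Unraveling of Uniform Mixtures of Unitaries}
\label{alg}
\begin{algorithmic}[1]
\State {\bf given} $P_0=WW^*$, with $W$ padded by zeros to $2^pr$ columns for some integer $p\geq0$
\While{$W$ has more than $r$ columns}
\State split $WW^*$ into two pieces $V_1,V_2$ by \eqref{eq:split}, and set $W\leftarrow\sqrt2\,V_1$
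\EndWhile
\State {\bf output} $Q_0=WW^*$ in factored form
\For{$t=1,\ldots,T$}
\State diagonalize $W^*W$, and rotate the columns of $W$ so that they are orthogonal and sorted
\State form $V_1,\ldots,V_J$ by \eqref{eq:split}, with fresh randomness
\State $W\leftarrow[U_{t,1}V_1,\ldots,U_{t,J}V_J]$
\State {\bf output} $Q_t=WW^*$ in factored form
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:unitary}]
The identities in Lemma \ref{lem:split} show that the output is a rank-$r$ unraveling. The algorithm does not use $T$, so it is enough to prove the bound at time $T$. Subtracting a multiple of the identity from $A$, we may assume $\tr(P_TA)=0$. Let $A_t=\Phi_{t,T}^*(A)$. By \eqref{eq:sum},
$$\Var\tr(AQ_T)=\sum_{t=0}^T\E(\tr A_tZ_t)^2\;.$$

For $t\geq1$, condition on the past and apply Lemma \ref{lem:split} with $B_j=U_{t,j}^*A_tU_{t,j}$. Here $\bar B=A_{t-1}$, and unitarity gives $\Gamma=\Phi_t^*(A_t^2)-A_{t-1}^2$. Since $\E[Q_{t-1}]=P_{t-1}$,
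\begin{equation}\label{eq:tele}
\E(\tr A_tZ_t)^2\leq\frac{4J}{r^2}\Big(\tr(P_tA_t^2)-\tr(P_{t-1}A_{t-1}^2)\Big)\;.
\end{equation}
For $t=0$, consider the halving from $2k$ columns to $k$. It is unbiased and preserves the trace. Lemma \ref{lem:split} with two pieces, $B_1=2A_0$, and $B_2=0$ shows that it adds at most $2k^{-2}\tr(P_0A_0^2)$ to the variance. Summing over $k=r,2r,4r,\ldots$ gives
$$\E(\tr A_0Z_0)^2\leq\frac{8}{3r^2}\tr(P_0A_0^2)\leq\frac{4J}{r^2}\tr(P_0A_0^2)\;.$$
Together with \eqref{eq:tele}, the total telescopes to $4Jr^{-2}\tr(P_TA^2)=4Jr^{-2}\sigma^2_{P_T}(A)$.
\end{proof}

Besides the $r$ products, a step forms a Gram matrix, diagonalizes it, and multiplies $W$ by an $r$ by $r$ matrix. Work in exact arithmetic with $r\leq n$, and charge $O(r^3)$ for the diagonalization. With schoolbook multiplication the overhead is $O(nr^2)$, so the saving over $r^2$ trajectories appears when the products are the dominant cost. With fast matrix multiplication \cite{vxxz} the overhead is $O(nr^{1.372}+r^3)$, and there is an asymptotic saving even for local gates. In either case, all $r$ vectors must be stored together.

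For example, take an $N$-qubit circuit with a pure input and $T$ steps of the form \eqref{eq:mixed}, each with $J=2$ and acting on a bounded number of qubits. Applying Theorem \ref{thm:unitary} to the coordinate projections gives
$$\E\sum_x\big|(Q_T)_{xx}-(P_T)_{xx}\big|\leq\sum_x\frac{\sqrt{8(P_T)_{xx}}}{r}\leq\frac{\sqrt{8n}}r\;,\qquad n=2^N\;.$$
So $O(2^{N/2})$ vectors and $O(T\cdot3.22^N)$ operations yield the entire output distribution to any fixed expected $\ell_1$ error. Propagating the density matrix takes on the order of $T\cdot4^N$ operations.

\section{Matching Lower Bounds}
The exponent of $r$ in Theorems \ref{thm:general} and \ref{thm:unitary} cannot be improved, even at time zero. Let $n=2r$ and $P=I/n$. A random state $Q$ of rank at most $r$ with mean $P$ has $\E\|Q-P\|_F^2=\E\tr(Q^2)-1/n\geq1/(2r)$, which is the minimum distortion found in \cite{benzing,bch}. The $n^2$ products $X$ of powers of the clock and shift matrices are unitary and mutually orthogonal, so $\sum_X|\tr X(Q-P)|^2=n\|Q-P\|_F^2$. One of them therefore has $\E|\tr X(Q-P)|^2\geq1/(4r^2)$. Either $(X+X^*)/2$ or $(X-X^*)/2i$ is then an observable of norm at most one with variance at least $1/(8r^2)$.

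The off-diagonal entries of $Q$ are essential. If $Q$ is diagonal in a fixed basis, as in the procedure of \cite{bch}, then averaging over diagonal sign matrices $A$ shows that one of them has variance at least $\E\|Q-P\|_F^2\geq1/(2r)$.

It remains to prove Theorem \ref{thm:query}. As in other matrix--vector lower bounds, such as \cite{bhsw}, we use a random input whose unqueried part keeps its distribution.

\begin{proof}[Proof of Theorem \ref{thm:query}]
For the upper bound, apply Theorem \ref{thm:unitary} with $r=J\lceil2/(\varepsilon\sqrt J)\rceil\leq3\sqrt J/\varepsilon$.

For the lower bound, let $d=\lfloor1/(256\,\varepsilon\sqrt J)\rfloor\geq1$. Put $c=1-1/(512T)$ and $s=\sqrt{1-c^2}$, so that $s^2\geq1/(512T)$. Let the $V_{t,j}$ be independent Haar-distributed $d$ by $d$ unitaries, and define
$$R_{t,j}=\begin{bmatrix}cI&-sV_{t,j}^*\\ sV_{t,j}&cI\end{bmatrix},\qquad U_{t,j}=I_d\oplus R_{t,j}\;,\qquad
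P_0=\frac1{2d}\begin{bmatrix}I&I&0\\ I&I&0\\0&0&0\end{bmatrix},\qquad A=\begin{bmatrix}0&0&I\\0&0&0\\ I&0&0\end{bmatrix}.$$
With $R_t=\frac1J\sum_jR_{t,j}$, the quantity to be estimated is
$$\theta=\tr(AP_T)=\frac1d\re\tr(E\,R_T\cdots R_1)\;,\qquad E=\begin{bmatrix}0&I\\0&0\end{bmatrix}.$$
Suppose an algorithm makes at most $TJd/16$ queries. We bound its mean squared error on this random input from below, and for that purpose we may fix its internal randomness.

A query to $U_{t,j}$ or $U_{t,j}^*$ can be answered with one product by $V_{t,j}$ and one by $V_{t,j}^*$. Let $\mathcal{T}$ be the transcript of these products, and let $q_{t,j}$ be the number of queries with index $(t,j)$. Conditionally on $\mathcal{T}$,
$$V_{t,j}=V_{t,j}^0+Y_{t,j}H_{t,j}X_{t,j}^*\;.$$
Here $V^0_{t,j}$, $X_{t,j}$, $Y_{t,j}$ are determined by $\mathcal{T}$, the last two have $d_{t,j}\geq d-2q_{t,j}$ orthonormal columns, and the $H_{t,j}$ are independent Haar unitaries of size $d_{t,j}$. This holds by induction on the products. A product by $V_{t,j}$ reveals $H_{t,j}x$ for a vector $x$ determined by the earlier transcript. Given this value, $H_{t,j}$ restricts to a Haar-distributed unitary from $x^\perp$ onto $(H_{t,j}x)^\perp$, and the other matrices are unaffected. A product by $V_{t,j}^*$ is symmetric.

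Let $M_t=\E[R_t\mid\mathcal{T}]$, $M_{>t}=M_T\cdots M_{t+1}$, and $M_{<t}=M_{t-1}\cdots M_1$. Write $C_t=M_{<t}EM_{>t}$ in $d$ by $d$ blocks, and put $N_t=C_t^{12}-(C_t^{21})^*$. By conditional independence,
$$\E[\theta\mid\mathcal{T},H_{t,j}]-\E[\theta\mid\mathcal{T}]=\frac{s}{Jd}\re\tr\big(X_{t,j}^*N_tY_{t,j}H_{t,j}\big)\;.$$
Given $\mathcal{T}$, these variables are the projections of $\theta-\E[\theta\mid\mathcal{T}]$ onto mutually orthogonal subspaces. A Haar unitary $H$ of size $d'\geq1$ satisfies $\E(\re\tr BH)^2=\|B\|_F^2/(2d')$. Hence
\begin{equation}\label{eq:post}
\Var(\theta\mid\mathcal{T})\geq\frac{s^2}{2J^2d^3}\sum_{t,j}\|X_{t,j}^*N_tY_{t,j}\|_F^2\;.
\end{equation}

Next we show that $N_t$ is close to the identity. The matrix $M_{>t}$ equals $\E[R_T\cdots R_{t+1}\mid\mathcal{T}]$, so it has norm at most one and mean $c^{T-t}I_{2d}$. This gives
$$\E\|M_{>t}-I\|_F^2\leq4d(1-c^T)\leq d/128\;,$$
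and the same bound holds for $M_{<t}$. Since $C_t-E=(M_{<t}-I)EM_{>t}+E(M_{>t}-I)$,
$$\E\|N_t-I\|_F^2\leq2\,\E\|C_t-E\|_F^2\leq4\,\E\|M_{<t}-I\|_F^2+4\,\E\|M_{>t}-I\|_F^2\leq d/16\;.$$

In every transcript, at least half of the $TJ$ indices have $q_{t,j}\leq d/8$, and so $d_{t,j}\geq3d/4$. For such an index the ranges of $X_{t,j}$ and $Y_{t,j}$ meet in dimension at least $d/2$, and
$$\|X_{t,j}^*N_tY_{t,j}\|_F^2\geq\tfrac12\|X_{t,j}^*Y_{t,j}\|_F^2-\|N_t-I\|_F^2\geq d/4-\|N_t-I\|_F^2\;.$$
The sum in \eqref{eq:post} is therefore at least $TJd/8-J\sum_t\|N_t-I\|_F^2$, whose expectation is at least $TJd/16$. The output of the algorithm is a function of $\mathcal{T}$, so its mean squared error is at least
$$\E\Var(\theta\mid\mathcal{T})\geq\frac{Ts^2}{32Jd^2}\geq\frac1{2^{14}Jd^2}\geq4\varepsilon^2\;.$$
An algorithm with mean squared error at most $\varepsilon^2$ on every input must thus make more than $TJd/16\geq2^{-13}T\sqrt J/\varepsilon$ queries in the worst case.
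\end{proof}

\end{document}
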